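\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\prob}[1]{\textsc{#1}\xspace}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\algo}{\textsc{alg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\profit}{\mathrm{profit}}
\newcommand{\blank}{\bot}

\title{A Short Proof for the Extended TSP Problem on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \prob{Ext-TSP} we order the $n$ nodes of an edge-weighted graph so as to maximize the total discounted weight of its edges. The discount factor of an edge is a non-increasing function of the distance between its endpoints, equal to $1$ at distance $1$ and to $0$ beyond distance $k$. Mestre, Pupyrev and Umboh showed that on trees the problem can be solved exactly in $n^{O(k)}$ time.

We give a short, self-contained proof of this theorem. It rests on one observation: if the root occurs once in a sequence of tree nodes, and every other entry has its parent within $k$ positions, then to exclude repeated nodes it suffices to inspect windows of $2k+1$ positions. A dynamic program therefore need not track which nodes it has used. We also shorten the analysis of the same authors' $\left(k+\frac{k}{k+1}\right)$-approximation for general graphs.
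\end{abstract}

\section{Introduction}

A program tends to run faster when blocks of code that often execute in succession are stored close together. Newell and Pupyrev~\cite{NP20} modeled this effect with the Extended TSP (\prob{Ext-TSP}) problem. The nodes of a graph stand for blocks of code, and the weight of an edge is the number of jumps observed between two blocks. Once the blocks are put in a linear order, a jump earns full credit if its ends are adjacent, possibly less if they are further apart, and nothing if they are more than $k$ positions apart. The aim is to earn as much as possible.

Mestre, Pupyrev and Umboh~\cite{MPU21} studied the complexity of the problem. Their main exact result is an $n^{O(k)}$ time algorithm for trees. It builds an order from left to right, and it has to ensure that no node is placed twice and that every subtree left out is accounted for exactly once. To do so it records a set of realized edges in each state, and uses that set to define open and closed entry ports, reachable nodes, valid states and valid transitions. In this paper we show that this bookkeeping can be dropped.

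\subsection{Our results}

We give a new proof that \prob{Ext-TSP} on trees can be solved exactly in $n^{O(k)}$ time (Theorem~\ref{thm:trees}, which is Theorem~2 of~\cite{MPU21}). It covers all trees, weights and discount functions allowed in~\cite{MPU21}. For fixed $k$ the running time is $O(n^{2k+3})$, the same as the bound given there.

The proof has two steps. First, a telescoping sum turns the value of the subtrees left out into a price on each node that is placed, so the dynamic program never has to identify those subtrees. Second, an induction on depth shows that a sequence passing three local tests cannot repeat a node. What is left is a longest path computation whose states consist of a position and $2k$ consecutive entries.

As a separate and smaller contribution, we give a brief analysis of the cycle cover algorithm of~\cite{MPU21} for general graphs, with the same ratio $k+\frac{k}{k+1}$ (Theorem~\ref{thm:cycles}).

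\subsection{Related work}

The closest work is~\cite{MPU21}, which contains the only earlier proof of Theorem~\ref{thm:trees} that we know. We keep its decomposition of a solution into a root component and dangling subtrees, and its plan of finding the root component as a path in a graph of sliding windows. Such windows go back to Saxe's algorithm for \prob{Min Bandwidth}~\cite{Sax80}.

Testing whether a graph has bandwidth at most $k$ is a special case of \prob{Ext-TSP}, and it is W[1]-hard in the parameter $k$ already on trees~\cite{DL14,Bod21}. Thus the exponent in Theorem~\ref{thm:trees} must grow with $k$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

Each of our two steps has a precedent elsewhere. The first is an instance of the reduction from packing subtrees of a tree to finding one best rooted subtree; see B\'ar\'any, Edmonds and Wolsey~\cite{BEW86} and Aghezzaf, Magnanti and Wolsey~\cite{AMW95}. The second adapts the folklore fact that a locally injective homomorphism from a connected graph to a tree is injective; see~\cite{FK08} for background on such maps. Our contribution is to see that together they replace the state machinery of~\cite{MPU21}. We prove both steps from scratch.

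For $k=1$, \prob{Ext-TSP} is the path version of \prob{Max TSP}, where the use of cycle covers goes back to Fisher, Nemhauser and Wolsey~\cite{FNW79}.

\section{Problem definition}

We are given a simple undirected graph $G=(V,E)$ on $n\ge 2$ nodes, positive edge weights $w$, an integer $k\ge1$, and a non-increasing function $f$ on the positive integers with $f(1)=1$ and $f(i)=0$ for $i>k$. In particular $f\ge0$. Directed inputs are covered too: ignore the directions and merge opposite edges, adding their weights.

A \emph{placement} of a set $S\subseteq V$ is an injective map $d:S\to\mathbb{Z}$. An edge $(u,v)$ of $G[S]$ has \emph{length} $|d_u-d_v|$, and the \emph{value} of $d$ is
\[
    \val(d)=\sum_{(u,v)\in E[S]} f(|d_u-d_v|)\, w(u,v).
\]
An \emph{ordering} of $S$ is a placement with image $\{1,\dots,|S|\}$, and $\opt(S)$ is the largest value of an ordering of $S$. The \prob{Ext-TSP} problem asks for an ordering of $V$ of value $\opt(V)$.

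Listing $S$ by increasing $d$ makes no edge longer, so it gives an ordering of value at least $\val(d)$. Hence $\val(d)\le\opt(S)$ for every placement $d$ of $S$. Running times count arithmetic operations at unit cost.

\section{Exact algorithm for trees}

\begin{theorem}
\label{thm:trees}
    On a tree with $n$ nodes, an optimal \prob{Ext-TSP} ordering can be computed in $n^{O(k)}$ time. For fixed $k$, the time is $O(n^{2k+3})$.
\end{theorem}

\begin{proof}
Root the tree anywhere. Let $p(v)$ be the parent of $v$, and let $T_v$ be the set consisting of $v$ and its descendants. The \emph{price} of $v$ is
\[
    g(v)=\opt(T_v)-\sum_{c\,:\,p(c)=v}\opt(T_c).
\]
Working from the leaves up, we compute for each node $z$ its price and an optimal ordering of $T_z$. So fix $z$, and suppose this has been done for all other nodes of $T_z$.

A \emph{core} is a placement $d$ of a set $C$ with $z\in C\subseteq T_z$, such that $d_z=0$ and every $v\in C-z$ satisfies $p(v)\in C$ and $|d_v-d_{p(v)}|\le k$. Its \emph{dangling nodes} are the nodes outside $C$ whose parent is in $C$. Its \emph{profit} is
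\begin{equation}
\label{eq:profit}
    \profit(d)=\sum_{v\in C-z}\Big(f(|d_v-d_{p(v)}|)\,w(v,p(v))-g(v)\Big),
\end{equation}
which involves only prices that are already known.

\begin{claim}
\label{claim:price}
    The maximum profit of a core is $g(z)$. If $d$ attains it, then listing $C$ by increasing $d$, and appending an optimal ordering of $T_u$ for each dangling node $u$, gives an optimal ordering of $T_z$.
\end{claim}

Let $d$ be any core and $D$ its set of dangling nodes. The sets $C$ and $T_u$, $u\in D$, partition $T_z$. So the concatenation in the claim is an ordering of $T_z$, and its value is at least
\[
    B(d)=\val(d)+\sum_{u\in D}\opt(T_u).
\]
Thus $B(d)\le\opt(T_z)$.

Some core attains equality. Take an optimal ordering of $T_z$, shift it so that $z$ is at position $0$, and restrict it to the set $C$ of nodes joined to $z$ by a path whose edges all have length at most $k$. This is a core $d$. In the optimal ordering, the edges inside $C$ contribute $\val(d)$, those inside each $T_u$ with $u\in D$ contribute at most $\opt(T_u)$, and those between $C$ and $D$ are longer than $k$ and contribute nothing. Hence $\opt(T_z)\le B(d)$.

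Finally, for any core, the children of the nodes of $C$ are exactly the nodes of $(C-z)\cup D$. The prices therefore telescope:
\[
    \sum_{v\in C}g(v)=\opt(T_z)-\sum_{u\in D}\opt(T_u).
\]
Subtracting both sides from $\val(d)$ gives $\profit(d)-g(z)=B(d)-\opt(T_z)$. We have just seen that the right-hand side has maximum $0$, and that the concatenation is optimal when it equals $0$. This proves Claim~\ref{claim:price}.

\medskip

It remains to find a core of maximum profit. Consider words $(x_i)_{i\in\mathbb{Z}}$ whose letters are the nodes of $T_z$ and a blank $\blank$. A core is \emph{encoded} by writing each $v\in C$ at position $d_v$ and blanks elsewhere. The \emph{window at $i$} of a word is $x_{i-k}\cdots x_{i+k}$. Call it \emph{valid} if
\begin{enumerate}
    \item[(a)] $x_i=z$ if and only if $i=0$;
    \item[(b)] if $x_i$ is a node other than $z$, then $p(x_i)$ occurs in the window;
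    \item[(c)] no node occurs twice in the window.
\end{enumerate}

\begin{claim}
\label{claim:local}
    A word encodes a core if and only if all its windows are valid.
\end{claim}

The windows of a core are valid by definition. Conversely, suppose all windows are valid. We show by induction on depth that each node occurs at most once in the entire word. For $z$ this is (a). If a node $v\ne z$ occurs, then by (b) so does $p(v)$, and by induction it does so at a single position $j$. By (b) again, every occurrence of $v$ lies in the window at $j$, so by (c) there is only one. The word thus describes a placement, and (a) and (b) say that this placement is a core. This proves Claim~\ref{claim:local}.

\medskip

Give a valid window the weight $0$ if its middle letter is $z$ or $\blank$. If its middle letter is another node $v$, give it the weight of the term for $v$ in~\eqref{eq:profit}. The window determines this term, since it contains $p(v)$ exactly once.

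Put $N=kn$ and build an acyclic digraph $H$. Its vertices are the pairs $(i,\sigma)$, where $-N\le i\le N+1$ and $\sigma$ is any string of $2k$ letters. For each $i$ with $|i|\le N$ and each string $x_{i-k}\cdots x_{i+k}$ that is valid as a window at $i$, there is an arc
\[
    (i,\ x_{i-k}\cdots x_{i+k-1})\ \longrightarrow\ (i+1,\ x_{i-k+1}\cdots x_{i+k})
\]
with the weight of that window. Let $s=(-N,\blank^{2k})$ and $t=(N+1,\blank^{2k})$.

The $s$-$t$ paths spell out exactly the words that are blank outside $[-N+k,N-k]$ and have all windows valid. (The windows at $|i|>N$ of such a word are entirely blank, so they need no check.) Every core lies in this interval, because $|d_v|\le k(n-1)$. By Claim~\ref{claim:local}, the $s$-$t$ paths are therefore in bijection with the cores, and the weight of a path is the profit of its core. By Claim~\ref{claim:price}, a heaviest path yields $g(z)$ and an optimal ordering of $T_z$.

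There are $(2N+1)(n+1)^{2k+1}$ candidate arcs at most, and each is processed in $O(k^2)$ time. A heaviest path in an acyclic digraph can be found in linear time, also with negative weights. Over the $n$ choices of $z$, the total time is $O\big(k^3n^2(n+1)^{2k+1}\big)$, which gives both stated bounds.
\end{proof}

\section{Approximation algorithm for general graphs}

This section is independent of the previous one. The algorithm, the grouping of edges by length, and the estimate for a single cycle are from~\cite[Theorem~4]{MPU21}. The change is to keep the average discount in the upper bound on the optimum, which removes the optimization over discount functions carried out there. We use one standard result: in an edge-weighted graph, a maximum weight set of edges with at most two edges at each node can be found in polynomial time~\cite[Ch.~30]{Sch03}.

\begin{theorem}
\label{thm:cycles}
    On any graph, \prob{Ext-TSP} can be approximated in polynomial time within a factor of $k+\frac{k}{k+1}$.
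\end{theorem}

\begin{proof}
Compute such an edge set $A$. The components of $(V,A)$ are paths (possibly single nodes) and cycles. Open each cycle at a lightest edge and list the resulting paths one after another. Let $\algo$ be the value of this ordering.

Let $\varphi=\frac1k\sum_{i=1}^k f(i)$, so that $0<\varphi\le1$. In an optimal ordering, each node meets at most two edges of length exactly $i$, so these edges weigh at most $w(A)$ in total. Hence $\opt(V)\le k\varphi\, w(A)$.

Our ordering collects the full weight of each path of $A$. From a cycle with $\ell$ edges it collects at least a fraction $1-\delta/\ell$ of the weight, where $\delta=1-f(\ell-1)\in[0,1]$. If $\ell\ge k+2$, this fraction is at least $\frac{k+1}{k+2}$. If $3\le\ell\le k+1$, then the $k+2-\ell$ numbers $f(\ell-1),\dots,f(k)$ are at most $1-\delta$. Since $\ell(k+2-\ell)\ge k+1$, we get
\[
    \varphi\le 1-\frac{(k+2-\ell)\,\delta}{k}\le 1-\frac{\delta}{\ell}.
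\]
So every component keeps at least a fraction $\frac{k+1}{k+2}\,\varphi$ of its weight, and
\[
    \algo\ \ge\ \frac{k+1}{k+2}\,\varphi\,w(A)\ \ge\ \frac{k+1}{k(k+2)}\,\opt(V).
\]
As $\frac{k(k+2)}{k+1}=k+\frac{k}{k+1}$, the theorem follows.
\end{proof}

\section{Conclusions and open problems}

On a tree, the requirement that no node be used twice can be checked locally, because all copies of a node must gather around the one copy of its parent. Two questions are not settled by this argument.
\begin{enumerate}
    \item Can the exponent $2k+O(1)$ be lowered to $k+O(1)$, as in Saxe's algorithm, with an equally short proof?
    \item Is there an exact $h(k,t)\,n^{O(k)}$ time algorithm for graphs of treewidth $t$, as asked in~\cite{MPU21}? Claim~\ref{claim:local} does not carry over, since two different paths from the root can lead to distant copies of the same node.
\end{enumerate}

\end{document}
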